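# Adaptive Confidence Sets for General Classes of Densities under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-interactive $\alpha$-local differential privacy (LDP), an $L^2$ confidence set that is honest over a Besov ball of regularity $r$ is known to adapt to regularity $s$ exactly when $s\le 4r/3$. We show that this boundary is a general law of local privacy. In any model and for any norm, an honest set that is narrow at a single interior point yields a uniformly accurate estimator. The estimator uses the same channels, with the normalised sample size raised to the power $4/3$. Hence, when regularity is measured by the private minimax rate, no model permits adaptation at such a point beyond $4r/3$, or beyond $2r$ with interaction. Conversely, the boundary is exactly $4r/3$ in every closed, convex, translation-invariant model with metric entropy $\varepsilon^{-1/r}$, $r\ge3/2$. In these models entropy alone determines both the estimation rate and the optimal diameter, up to logarithms. For $1\le r<3/2$, adaptation is always possible up to $2r-1$, and in general no further.

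## 1 Introduction

Under local differential privacy (Duchi et al., 2018), each observation is randomised by its owner before it reaches the statistician. The cost of this constraint has mostly been computed for one class of densities at a time, in a basis suited to that class. We ask what limits it places on uncertainty quantification in an arbitrary model.

A confidence set is *honest* over a model $\mathcal F$ (Li, 1989) if its coverage is uniform over $\mathcal F$. It *adapts* to a submodel if its diameter there is of the order of the minimax rate over that submodel. For $L^2$-Besov balls of regularities $r<s$ and the $L^2$-diameter, both can be achieved without privacy exactly when $s\le2r$ (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013). Khan and Randrianarisoa (2026) proved that non-interactive LDP changes the condition to $s\le4r/3$. They compare two separately computed rates: $(n\alpha^2)^{-s/(2s+2)}$ for estimation (Duchi et al., 2018; Butucea et al., 2020) and $(n\alpha^2)^{-2r/(4r+3)}$ for testing (Lam-Weil et al., 2022).

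The number $4/3$ thus comes out of a wavelet calculation, and it is unclear what remains of it in other models. Without privacy, estimation rates are governed by metric entropy (Birgé, 1983; Yang and Barron, 1999), but testing rates are not. An ellipsoid and a weighted $\ell^1$ ball with the same entropy have different testing exponents (Lepski and Spokoiny, 1999; Baraud, 2002). Under privacy there are two more difficulties: the channels can be tailored to the model, and even the estimation rate need not be a function of the entropy.

**Testing and estimation in general models.** Gerber and Polyanskiy (2024) observed a quadratic relation between the non-private sample complexities of testing and estimation in several classical models. The closest precedent for our lower bound is Jia and Polyanskiy (2025). They prove one half of this relation, up to logarithms, for convex orthosymmetric sets in the Gaussian sequence model. Under LDP, general theories exist for real functionals (Rohde and Steinberger, 2020) and linear queries (Edmonds et al., 2020). Chen and Rakhlin (2025) give general bounds for interactive protocols, with a gap that grows with the size of the model. Sharp rates for private testing (Berrett and Butucea, 2020; Butucea et al., 2023), adaptive estimation (Cai et al., 2025) and weak losses (Liu et al., 2026) concern specific classes.

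We make three contributions.

1. *A universal limit.* We bound the complexity of private estimation by the power $4/3$ of the complexity of an honest set that is narrow at one interior point. The bound holds for every norm, loses no logarithm, and needs neither convexity nor a basis.

2. *The exact boundary in homogeneous models.* We show that $4r/3$ is the boundary in every closed convex model that is invariant under a transitive compact group and has entropy exponent $r\ge3/2$. The construction uses compressed channels.

3. *A second threshold.* For $1\le r<3/2$, the range guaranteed in these models is exactly $s\le2r-1$. Without invariance, it may reduce to $s=r$.

## 2 Model and assumptions

**Locally private observations.** Let $X_1,\dots,X_n$ be independent with density $f\in L^2(\mu)$ on a probability space $(\mathcal X,\mu)$. All spaces are standard Borel. A channel $Q_i$ is $\alpha$-LDP if $Q_i(\cdot\mid x)\le e^\alpha Q_i(\cdot\mid x')$ for all $x,x'$. In a *non-interactive* protocol, the reports $Z_i\sim Q_i(\cdot\mid X_i)$ are drawn independently from fixed channels, without shared randomness. In an *interactive* protocol, $Q_i$ may also depend on $Z_1,\dots,Z_{i-1}$ and on a public seed $Z_0$. We write $N=n\alpha^2$.

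**Models.** A *model* is a set $\mathcal F$ of densities that is totally bounded in $L^2$. A density $f_0\in\mathcal F$ is a *centre* if, for some $\kappa\in(0,1]$,
$$f_0+t(f-g)\in\mathcal F\qquad\text{for all }f,g\in\mathcal F,\ 0\le t\le\kappa .$$
For example, let $\mathcal F$ consist of the densities with $f\le U$ and $\|f\|_{\mathbb B}\le R$, for any norm $\|\cdot\|_{\mathbb B}$. Then every density with $\inf f_0>0$, $\sup f_0<U$ and $\|f_0\|_{\mathbb B}<R$ is a centre.

Suppose next that a compact metrisable group acts continuously and transitively on a compact metric space $\mathcal X$ and preserves $\mu$. Translations of a torus and rotations of a sphere are the main examples. A *homogeneous convex model* is a closed convex model that is invariant under the group. It contains the uniform density $1$, which need not be a centre.

**Benchmark rates.** We write $\lessapprox$ and $\approx$ for relations that hold up to a constant times a power of $\log N$, or of $\log(1/\varepsilon)$. Let $\delta_n(\mathcal F)$ be the infimum of those $\delta$ for which some non-interactive protocol and estimator satisfy
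$$\sup_{f\in\mathcal F}P_f(\|\hat f-f\|_2>\delta)\le\gamma .$$
We say that $\mathcal F$ has *private regularity* $r$ if $\delta_n(\mathcal F)\approx N^{-r/(2r+2)}$. It has *entropy exponent* $r$ if its $L^2$ covering numbers satisfy $\log\mathcal N(\varepsilon)\approx\varepsilon^{-1/r}$. For the Besov balls of Khan and Randrianarisoa (2026), both numbers equal the usual regularity.

**Honest and adaptive confidence sets.** A confidence set $C_n\subseteq\mathcal F$ is *honest* if $\inf_{f\in\mathcal F}P_f(f\in C_n)\ge1-\gamma$. Its diameter $|C_n|$ is taken in $L^2$ unless another norm is specified. It *adapts* to $\mathcal G\subseteq\mathcal F$ if
$$\sup_{f\in\mathcal G}P_f(|C_n|>\varepsilon_n)\to0\qquad\text{for some }\varepsilon_n\lessapprox\delta_n(\mathcal G).$$
It is *$\varepsilon$-narrow at $f_0$* if $P_{f_0}(|C_n|>\varepsilon)\le\eta$, where $\eta=1/2-\gamma$.

**Standing assumptions.** We fix $\gamma\in(0,1/2)$ and $0<\alpha\le\bar\alpha$. Estimators and confidence sets may be randomised, and the events that involve them are assumed measurable. Constants may depend on $\gamma$, $\bar\alpha$ and the model unless stated otherwise.

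## 3 The adaptation boundary

Our first result determines the boundary from entropy alone.

**Theorem 3.1.** *Let $\mathcal F$ be a homogeneous convex model with entropy exponent $r\ge1$. Then $\mathcal F$ has private regularity $r$, and interaction improves its minimax rate by at most logarithmic factors. Let $\mathcal F_0\subseteq\mathcal F$ contain the uniform density and have private regularity $s\ge r$.*

1. *If $s\le\min\{4r/3,\,2r-1\}$, there are non-interactive confidence sets that are honest over $\mathcal F$ for every $n$ and adapt to both $\mathcal F$ and $\mathcal F_0$.*
2. *If $s>4r/3$, no non-interactive confidence sets are honest over $\mathcal F$ and adapt to $\mathcal F_0$.*

*In particular, for $r\ge3/2$, adaptation is possible if and only if $s\le4r/3$.*

The theorem applies to density balls of any translation-invariant norm on a torus, once their entropy exponent is known to be at least one. Examples are Besov norms with any integrability index $p\ge1$, anisotropic and mixed-smoothness norms, and weighted Fourier $\ell^1$ norms. Nothing is assumed about the shape of $\mathcal F_0$.

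At a centre, the impossibility needs no further structure.

**Theorem 3.2.** *Let $\mathcal F$ be any model of private regularity $r>0$. Let $\mathcal F_0\subseteq\mathcal F$ have private regularity $s$ and contain a centre of $\mathcal F$. If non-interactive confidence sets are honest over $\mathcal F$ and adapt to $\mathcal F_0$, then $s\le4r/3$. If interactive ones do so, then $s\le2r$.*

## 4 Confidence sets imply estimators

Theorem 3.2 follows from a finite-sample statement in an arbitrary norm.

**Theorem 4.1.** *Let $f_0$ be a centre of $\mathcal F$ with constant $\kappa$. Let $\|\cdot\|$ be a norm on the span of $\mathcal F-\mathcal F$ in which $\mathcal F$ is totally bounded, and put*
$$\omega=\sup\{\|f-f_0\|_2: f\in\mathcal F,\ \|f-f_0\|\le2\varepsilon\},\qquad T=1+n\alpha^2\omega^2 .$$
*Suppose that a confidence set based on $n$ reports is honest over $\mathcal F$ and $\varepsilon$-narrow at $f_0$ in this norm. Then some estimator based on $nM$ non-interactive $\alpha$-LDP reports satisfies*
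$$\sup_{f\in\mathcal F}P_f\big(\|\hat f-f\|>3\varepsilon/\kappa\big)\le\gamma .$$
*Here $M=\lceil CT^{1/3}\rceil$ if the original protocol is non-interactive, and $M=\lceil CT\rceil$ if it is interactive. The constant $C$ depends only on $\gamma$ and $\bar\alpha$. In the first case, the estimator uses the original channels $M$ times each.*

For the $L^2$ norm, $\omega\le2\varepsilon$. If the minimax rate is at least of order $N^{-r/(2r+2)}$, the theorem gives
$$\varepsilon\gtrsim\{N(1+N\varepsilon^2)^{1/3}\}^{-r/(2r+2)},\qquad\text{hence}\qquad \varepsilon\gtrsim N^{-2r/(4r+3)}.$$
The lower bound for private testing is therefore a consequence of the lower bound for private estimation. For a general norm, $\omega$ is at most the $L^2$-diameter of $\mathcal F$. So a non-interactive honest set of diameter $N^{-1/2}$ at one centre forces the whole model to be estimable at rate $N^{-3/8}$.

The proof, in Appendix C.2, obtains hard alternatives from the failure of estimation. Suppose that $M$ copies of the experiment do not suffice to estimate $f$. Then two posterior draws under a least favourable prior are often far apart. Their difference is sub-Gaussian, with variance of order $1/M$, in the geometry induced by the channels. Privacy bounds the trace of that geometry, so the rescaled difference has squared length of order at most $(T/M)^{1/2}$ in it. After it is added to $f_0$, the chi-square divergence is of order at most $T^{1/2}M^{-3/2}$, which is small once $M\gg T^{1/3}$.

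Some condition on the point is needed. At the apex of a circular cone, one linear functional controls the distance to every other point (Wei et al., 2019). In homogeneous models, invariance takes the place of a centre.

**Proposition 4.2.** *Let $\mathcal F$ be a homogeneous convex model with entropy exponent $r>1/2$. If non-interactive confidence sets are honest over $\mathcal F$ and $\varepsilon_n$-narrow at the uniform density, then $\varepsilon_n\gtrapprox N^{-2r/(4r+3)}$.*

Here the alternatives are projections of a Gaussian vector onto the model, in a metric that depends on the channels (Appendix C.3).

## 5 The construction

Let $W$ be the isonormal Gaussian process on $L^2$, and let $w(S)=\mathbb E\sup_{u\in S}|W(u)|$ be the Gaussian width. Put $\Theta=\mathcal F-\mathcal F$. The construction uses one property of the model.

**(W)** There are constants $A,b$ and nested subspaces $\mathcal V_j\subset L^2$, $j\ge0$, with orthogonal projections $P_j$ and orthonormal bases $(\phi_{ji})_i$, such that
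$$\sum_i\phi_{ji}^2\le A2^j\ \text{ a.e.},\qquad w\big((I-P_j)\Theta\big)\le A(j+1)^b\,2^{-j(r-1/2)} .$$

Every homogeneous convex model with entropy exponent $r>1/2$ satisfies (W), by Lemma A.2. So do wavelet Besov balls $B^r_{p,\infty}$ on $[0,1]$ with $p\ge1$ and $r>1/2$, with $\mathcal V_j$ the usual multiresolution spaces.

Under (W), approximation to accuracy $\varepsilon$ may take $\varepsilon^{-1/(r-1/2)}$ coefficients, and releasing all of them would lose a power of $N$. At level $j$ we instead release only
$$m_j\asymp\min\{2^j,\ 2^{-j(2r-1)}\varepsilon^{-2}\}$$
linear combinations of the coefficients. This number decreases once $2^j>\varepsilon^{-1/r}$. The combinations preserve the norm of every element of $\Theta$, up to a constant factor and an additive error $\lessapprox\varepsilon$. They are fixed once, and coverage also holds for densities chosen with knowledge of them.

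Level-dependent random measurements go back to Kashin (1977); see also Donoho (2006). Compression was used under local constraints by Acharya et al. (2020a, 2021). As in Robins and van der Vaart (2006) and Khan and Randrianarisoa (2026), the radius comes from a quadratic estimate of the loss of a preliminary estimator.

**Theorem 5.1.** *Let $\mathcal F$ satisfy (W) with $r\ge1$, and put $\bar s=\min\{4r/3,\,2r-1\}$. Then $\delta_n(\mathcal F)\lessapprox N^{-r/(2r+2)}$. Moreover, there are non-interactive channels and numbers $\rho_n\lessapprox N^{-\bar s/(2\bar s+2)}$ with the following property. For every estimator $\tilde f$ computed from independent data, there is a confidence set $C_n$ that is honest over $\mathcal F$ for every $n$ and satisfies*
$$\mathbb E_f\big(|C_n|^2\mid\tilde f\big)\le C\|f-\tilde f\|_2^2+\rho_n^2,\qquad f\in\mathcal F .$$

The proof is in Appendix B. The set inherits every rate that $\tilde f$ attains, down to the floor $\rho_n$. For homogeneous convex models with entropy exponent $r\ge3/2$, this floor matches Proposition 4.2 up to logarithms.

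## 6 Below the boundary: models that adapt less

The restrictions in the first statement of Theorem 3.1 cannot be removed.

**Proposition 6.1.** *In each of the following models, no honest confidence sets, even interactive ones, adapt to a submodel that contains the uniform density and has private regularity $s>s_0$.*

1. *For $1\le r<3/2$, take the real functions on the circle whose Fourier coefficients satisfy $c_0(f)=1$ and $\sum_{k\ne0}|k|^{r-1/2}|c_k(f)|\le1$. This is a homogeneous convex model with entropy exponent $r$, and $s_0=2r-1$.*
2. *For $r\ge1$ and $j\ge1$, let $u_j$ equal $\pm2^{-j(r-1)/2}$ on the two halves of $(2^{-j},2^{-j+1}]$ and vanish elsewhere. Take $\{1+\sum_j\theta_ju_j:|\theta_j|\le1\}$. This convex model has the centre $1$ and private regularity $r$, and $s_0=r$.*

The first example shows that the threshold $3/2$ is sharp. The second shows that convexity and smoothness alone guarantee no adaptation at all.

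## 7 Discussion

The factor $4/3$ comes from one property of locally private channels: their information operator has trace $O(n\alpha^2)$. This limits adaptation at the centres of every model. The limit is attained in smooth homogeneous models because the channels can concentrate their budget on a few measurements, which removes the disadvantage that non-ellipsoidal classes have without privacy.

We have not optimised the logarithmic factors in Theorem 3.1, and we make no claim of computational efficiency. We also leave open a formula for the exact boundary in a general inhomogeneous model.

## Notation

Put $\Lambda=e^{\bar\alpha}$, so that $e^\alpha-1\le\Lambda\alpha$. In a homogeneous model, $\tau$ denotes a group element acting on $L^2$, and $d\tau$ is Haar probability measure. By transitivity, $\int\tau u\,d\tau$ is the constant $\int u\,d\mu$.

We use the following standard Gaussian inequalities.

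- If $B$ is a bounded operator, then $w(BS)\le\|B\|_{\rm op}\,w(S)$ (Sudakov–Fernique).
- If $S$ is $\varepsilon$-separated, then $\mathbb E\max_{u\in S}W(u)\ge c\,\varepsilon\sqrt{\log|S|}$ (Sudakov).
- If $\xi$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\operatorname{Var}F(\xi)\le L^2$ (Poincaré) and $\mathbb Ee^{F(\xi)-\mathbb EF(\xi)}\le e^{L^2/2}$ (concentration).

## A Geometry of homogeneous models

We first record a packing for the lower bounds, and then verify (W).

**Lemma A.1.** *Let $\mathcal F$ have entropy exponent $r$. For all small $\varepsilon$, it contains $e^h$ densities whose pairwise distances lie in $(\varepsilon,R]$, where $h\approx\varepsilon^{-1/r}$ and $R\approx\varepsilon$.*

*Proof.* Choose a power $L$ of $\log(1/\varepsilon)$ with $\log\mathcal N(L\varepsilon)\le\frac12\log\mathcal N(\varepsilon)$. A maximal set with pairwise distances above $\varepsilon$ has between $\mathcal N(\varepsilon)$ and $\mathcal N(\varepsilon/2)$ points. Some ball of radius $L\varepsilon$ therefore contains at least $\mathcal N(\varepsilon)^{1/2}$ of them. Take $R=2L\varepsilon$. ∎

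We use Theorem 9.1 of Pisier (1989); see also Lemma 2.1 of Li and Linde (1999). Let $\Theta$ be a compact symmetric convex subset of a Hilbert space. Let $e_k(\Theta)$ be the infimum of the radii for which $2^{k-1}$ balls cover it. Then, for every $D\ge1$, some orthogonal projection $P$ of rank at most $D$ satisfies
$$w\big((I-P)\Theta\big)\le c_1\sum_{k\ge c_2D}k^{-1/2}(1+\log k)\,e_k(\Theta),\tag{A.1}$$
with universal $c_1,c_2>0$. This is the cited result for the operator $x\mapsto(\langle x,u\rangle)_{u\in\Theta}$ into $\ell^\infty(\Theta)$, whose adjoint maps the unit ball onto $\Theta$.

**Lemma A.2.** *A homogeneous convex model with entropy exponent $r>1/2$ satisfies (W).*

*Proof.* The set $\Theta=\mathcal F-\mathcal F$ is compact, symmetric, convex and invariant. Its entropy numbers are at most of order $k^{-r}$ times a power of $1+\log k$. For $D=2^j$, the right side of (A.1) is therefore at most $C(j+1)^b2^{-j(r-1/2)}$ for some $b$.

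Let $P$ be the corresponding projection, and put $\bar P=\int\tau P\tau^{-1}d\tau$. Then $0\preceq\bar P\preceq I$, $\operatorname{tr}\bar P\le D$, and $\bar P$ commutes with the group. By the triangle inequality and the invariance of $\Theta$,
$$w\big((I-\bar P)\Theta\big)\le\int w\big(\tau(I-P)\tau^{-1}\Theta\big)\,d\tau=w\big((I-P)\Theta\big).$$

Let $\mathcal U_j$ be spanned by the eigenfunctions of $\bar P$ with eigenvalue above $1/2$. It is invariant and has dimension at most $2^{j+1}$. The projection onto $\mathcal U_j^\perp$ equals $B(I-\bar P)$ for an operator with $\|B\|_{\rm op}\le2$. Hence $\mathcal V_j=\mathcal U_0+\dots+\mathcal U_j$ satisfies the width bound in (W).

The function $\sum_i\phi_{ji}^2$ does not depend on the choice of orthonormal basis of $\mathcal V_j$. Since $\mathcal V_j$ is invariant, so is this function. It thus equals $\dim\mathcal V_j\le2^{j+2}$ almost everywhere. ∎

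## B Confidence set based on compressed loss

### B.1 The measurements

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $G$ is an $m\times d$ matrix of independent standard Gaussians and $S\subset\mathbb R^d$, then
$$\mathbb E\sup_{u\in S}\big|\,m^{-1/2}\|Gu\|-\|u\|\,\big|\le Cm^{-1/2}w(S).\tag{B.1}$$

**Lemma B.1.** *Assume (W). Let $0<\varepsilon\le1/2$, and let $J$ be the least integer with $2^{-J(r-1/2)}\le\varepsilon$. For $0\le j\le J$, there are integers $1\le m_j\lesssim\min\{2^j,2^{-j(2r-1)}\varepsilon^{-2}\}$, numbers $B_j\lessapprox2^{j/2}$, and functions $g_{j1},\dots,g_{jm_j}$ bounded by $B_j$, such that*
$$\mathcal L(u)=\sum_{j=0}^J\frac1{m_j}\sum_{l=1}^{m_j}\langle g_{jl},u\rangle^2$$
*satisfies, for some $\varepsilon'\lessapprox\varepsilon$ and all $u\in\Theta$,*
$$\tfrac12\|u\|_2-\varepsilon'\le\mathcal L(u)^{1/2}\le\tfrac32\|u\|_2+\varepsilon' .\tag{B.2}$$

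*Proof.* Fix $j$ and put $\Pi_j=P_j-P_{j-1}$, with $P_{-1}=0$. Let $G_1,\dots,G_{m_j}$ be independent standard Gaussian vectors in the range of $\Pi_j$, and put $S_ju=m_j^{-1/2}(\langle G_l,u\rangle)_l$.

Suppose first that $2^j\le2^{-j(2r-1)}\varepsilon^{-2}$. Take $m_j=\lceil C'A2^j\rceil$ with $C'$ large, and apply (B.1) to the unit ball. With probability at least $2/3$,
$$\big|\|S_ju\|-\|\Pi_ju\|_2\big|\le\tfrac12\|\Pi_ju\|_2\qquad\text{for all }u.$$
Otherwise $j\ge1$, and we take $m_j=\lceil2^{-j(2r-1)}\varepsilon^{-2}\rceil$. Rounding costs only a constant, because $j\le J$. Since $w(\Pi_j\Theta)\le w((I-P_{j-1})\Theta)$, (B.1) gives, with probability at least $2/3$,
$$\big|\|S_ju\|-\|\Pi_ju\|_2\big|\le C(J+1)^b\varepsilon\qquad\text{for all }u\in\Theta .$$

We now truncate. Put $t=4\log(2^J/\varepsilon^2)$, $B_j^2=tA2^j$ and $g_{jl}=G_l\mathbf 1\{|G_l|\le B_j\}$. For almost every $x$, $G_l(x)$ is a centred Gaussian of variance at most $A2^j$. Hence
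$$\mathbb E\|G_l-g_{jl}\|_2^2\lesssim2^je^{-t/4}\le\varepsilon^2 .$$
With probability at least $2/3$, we thus have $m_j^{-1}\sum_l\|G_l-g_{jl}\|_2^2\lesssim\varepsilon^2$. Since $\Theta$ is bounded, truncation then changes $\|S_ju\|$ by $O(\varepsilon)$, uniformly on $\Theta$.

For each $j$, fix a realisation on which both events hold. The triangle inequality in $\mathbb R^{J+1}$ gives
$$\big|\mathcal L(u)^{1/2}-\|P_Ju\|_2\big|\le\tfrac12\|P_Ju\|_2+C(J+1)^{b+1/2}\varepsilon .$$
Finally, $\|(I-P_J)u\|_2\le\sqrt{\pi/2}\;w((I-P_J)\Theta)\lessapprox\varepsilon$, and (B.2) follows. ∎

### B.2 Proof of Theorem 5.1

*The release.* Take $\varepsilon=N^{-t/(2t+2)}$, with $t=r$ for the estimator and $t=\bar s$ for the confidence set. To each pair $(j,l)$ assign two groups of
$$n_j=\Big\lfloor \frac{n}{2m_j(J+1)}\Big\rfloor$$
individuals. Since $m_j\lesssim\varepsilon^{-2}=N^{t/(t+1)}$, the groups are non-empty and $\varepsilon\le1/2$ once $N$ exceeds a constant. For smaller $N$, put $C_n=\mathcal F$.

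Each individual releases $g_{jl}(X_i)$ plus Laplace noise of scale $2B_j/\alpha$, which is $\alpha$-LDP. The group means $Y_{jl}$ and $Y'_{jl}$ are independent and have expectation $\langle g_{jl},f\rangle$. Their variances are at most
$$\sigma_j^2=B_j^2(1+8\alpha^{-2})/n_j\lessapprox2^jm_j/N .$$

We need two bounds:
$$2^jm_j\lesssim\min\{4^j,\,2^{j(2-2r)}\varepsilon^{-2}\}\le\varepsilon^{-2/r},\tag{B.3}$$
$$2^jm_j^{1/2}\lesssim\min\{2^{3j/2},\,2^{j(3/2-r)}\varepsilon^{-1}\}\lesssim\varepsilon^{-2/\bar s}.\tag{B.4}$$
In each minimum, the two terms cross at $2^j=\varepsilon^{-1/r}$. The second term is non-increasing in (B.3), and also in (B.4) when $r\ge3/2$, which proves these cases. When $r<3/2$, the second term in (B.4) is largest at $j=J$, where it is of order $\varepsilon^{-2/(2r-1)}$.

*The estimator.* Let $\hat f$ minimise $\sum_{j,l}m_j^{-1}(Y_{jl}-\langle g_{jl},g\rangle)^2$ over $g$ in a finite $\varepsilon$-net contained in $\mathcal F$. Let $\nu^2$ be the value of this criterion at $f$, and let $f^*$ be a net point within $\varepsilon$ of $f$. The triangle inequality gives
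$$\mathcal L(\hat f-f)^{1/2}\le2\nu+\mathcal L(f^*-f)^{1/2}.$$
By (B.3), $\mathbb E\nu^2\le\sum_j\sigma_j^2\lessapprox\varepsilon^{-2/r}/N=\varepsilon^2$. Now (B.2) gives $\mathbb E\|\hat f-f\|_2^2\lessapprox\varepsilon^2$, and Markov's inequality bounds $\delta_n(\mathcal F)$.

*The confidence set.* Condition on $\tilde f$, and let $g$ be its nearest net point. Then $u=f-g\in\Theta$ and $\|u\|_2\le2\|f-\tilde f\|_2+\varepsilon$. Put
$$\hat{\mathcal L}=\sum_{j,l}\frac1{m_j}\big(Y_{jl}-\langle g_{jl},g\rangle\big)\big(Y'_{jl}-\langle g_{jl},g\rangle\big),\qquad v^2=\sum_j\frac{\sigma_j^4}{m_j}.$$
By (B.4), $v\lessapprox\varepsilon^{-2/\bar s}/N=\varepsilon^2$. By independence and $\sigma_j^2/m_j\le v$,
$$\mathbb E\hat{\mathcal L}=\mathcal L(u),\qquad\operatorname{Var}\hat{\mathcal L}\le\sum_{j,l}\frac{2\sigma_j^2\langle g_{jl},u\rangle^2+\sigma_j^4}{m_j^2}\le2v\mathcal L(u)+v^2 .$$
By Chebyshev's inequality, with probability at least $1-\gamma$,
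$$\mathcal L(u)-\hat{\mathcal L}\le\{(2v\mathcal L(u)+v^2)/\gamma\}^{1/2}\le\tfrac12\mathcal L(u)+2v/\gamma .$$
On this event, (B.2) gives $\|u\|_2\le R_n$, where
$$R_n=2(2\hat{\mathcal L}^++4v/\gamma)^{1/2}+2\varepsilon' .$$
So $C_n=\{f'\in\mathcal F:\|f'-g\|_2\le R_n\}$ is honest. Moreover, $\mathbb E\hat{\mathcal L}^+\le2\mathcal L(u)+v$, and the upper bound in (B.2) yields the claim on $|C_n|\le2R_n$. ∎

*Proof of the first statement of Theorem 3.1.* By Lemma A.2, Theorem 5.1 applies. Split the sample into four parts.

Divide the first part into $\lceil\log N\rceil$ groups, and run on each an estimator for $\mathcal F_0$ with accuracy $\delta\lessapprox N^{-s/(2s+2)}$ and error probability $\gamma<1/2$. Uniformly over $\mathcal F_0$, with probability tending to one, a strict majority of the estimates lie within $\delta$ of $f$. On that event, any estimate within $2\delta$ of a strict majority is within $3\delta$ of $f$, and we select such an estimate. Do the same for $\mathcal F$ on the second part.

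Apply Theorem 5.1, with $\gamma/2$ in place of $\gamma$, to these two estimators on the remaining parts, and intersect the two sets. The intersection is honest. Since $r\le s\le\bar s$, Markov's inequality with one more logarithmic factor shows that its diameter is $\lessapprox N^{-s/(2s+2)}$ over $\mathcal F_0$ and $\lessapprox N^{-r/(2r+2)}$ over $\mathcal F$, with probability tending to one. Appendix C.4 shows that the latter is the minimax rate. ∎

## C Lower bounds

### C.1 The information carried by the reports

The tools of this subsection are standard. They are the second-moment method (Ingster and Suslina, 2003), the trace bound (Acharya et al., 2020b; Lam-Weil et al., 2022), and the chain rule under the null (Berrett and Butucea, 2020).

Fix $f_0\in\mathcal F$ and non-interactive channels. Let $\mu_i$ be the law of $Z_i$ under $f_0$. By privacy, $Q_i(\cdot\mid x)$ has a jointly measurable $\mu_i$-density $q_i(\cdot\mid x)$ with values in $[e^{-\alpha},e^\alpha]$. Put
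$$\mathcal T_iu(z)=\int\{q_i(z\mid x)-1\}u(x)\,d\mu(x).$$
Then $\mathcal T_if_0=0$. Under a density $f$, the report $Z_i$ has $\mu_i$-density $1+\mathcal T_if\in[\Lambda^{-1},\Lambda]$.

Let $\mathcal T=(\mathcal T_i)_i$, with values in $\mathbb H=\bigoplus_iL^2(\mu_i)$, and write $\langle u,u'\rangle_Q=\langle\mathcal Tu,\mathcal Tu'\rangle_{\mathbb H}$. Since $|q_i-1|\le\Lambda\alpha$,
$$\operatorname{tr}(\mathcal T^*\mathcal T)\le\Lambda^2N,\qquad\|u\|_Q^2\le\Lambda^2N\|u\|_1^2 .\tag{C.1}$$

With an interactive protocol we associate non-interactive $\alpha$-LDP channels as follows. Individual $i$ simulates $Z_0,\dots,Z_{i-1}$ from their law under $f_0$, applies the corresponding channel to $X_i$, and releases the result together with the simulated past. In this case, $\mathcal T$ and $\|\cdot\|_Q$ refer to the associated channels.

**Lemma C.1.** *Let $C_n$ be honest over $\mathcal F$ and $\varepsilon$-narrow at $f_0$ in a norm $\|\cdot\|$.*

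1. *Suppose that the protocol is non-interactive. Let $u$ be a finite-dimensional random vector with $f_0+u\in\mathcal F$, and let $u'$ be an independent copy. Then*
$$\eta-\mathbb P(\|u\|\le\varepsilon)\le\tfrac12\big(\mathbb Ee^{\langle u,u'\rangle_Q}-1\big)^{1/2}.$$
2. *For any protocol, $f_0+u\in\mathcal F$ and $\|u\|>\varepsilon$ imply $\|u\|_Q^2\ge2\eta^2/\Lambda$.*

*Proof.* The event $\{f_0\in C_n,\ |C_n|\le\varepsilon\}$ has probability at least $1-\gamma-\eta=\gamma+\eta$ under $f_0$. It has probability at most $\gamma$ under $f_0+u$ when $\|u\|>\varepsilon$. So the total variation distance between $P_{f_0}$ and $\mathbb EP_{f_0+u}$ is at least $\eta-\mathbb P(\|u\|\le\varepsilon)$.

For non-interactive channels, the likelihood ratio of this mixture has second moment
$$\mathbb E\prod_i\Big(1+\int\mathcal T_iu\,\mathcal T_iu'\,d\mu_i\Big)\le\mathbb Ee^{\langle u,u'\rangle_Q},$$
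because every factor is non-negative. The first claim follows by the Cauchy–Schwarz inequality.

For the second, the chain rule shows that $\mathrm{KL}(P_{f_0}\|P_{f_0+u})$ is the same for the protocol and for its associated channels. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$,
$$2\eta^2\le\sum_i\int\frac{(\mathcal T_iu)^2}{1+\mathcal T_iu}\,d\mu_i\le\Lambda\|u\|_Q^2 .\qquad∎$$

### C.2 Proofs of Theorems 4.1 and 3.2

Let $\pi$ be a finitely supported prior on $\mathcal F$. Draw $f\sim\pi$ and use each channel on $M$ new observations, giving reports $(Z_{ai})_{a\le M,\,i\le n}$. Draw $f'$ from the posterior, conditionally independently of $f$, and put $\Delta=f-f'$.

The pair $(f,f')$ is exchangeable given the reports, a fact often called the Nishimori identity. In particular, $\Delta$ is symmetric.

**Lemma C.2.** *For every $\psi=(\psi_i)_i\in\mathbb H$,*
$$\mathbb E\langle\psi,\mathcal T\Delta\rangle^2\le4\Lambda\|\psi\|^2/M .$$
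*If also $\max_i\|\psi_i\|_\infty\le M/2$, then*
$$\mathbb E\cosh\langle\psi,\mathcal T\Delta\rangle\le\exp(4\Lambda\|\psi\|^2/M).$$

*Proof.* Put $S=M^{-1}\sum_{a,i}\psi_i(Z_{ai})$, and let $m(g)$ be its expectation under a density $g$. The variables $\xi=S-m(f)$ and $\xi'=S-m(f')$ have the same law, and
$$\langle\psi,\mathcal T\Delta\rangle=m(f)-m(f')=\xi'-\xi .$$
Given $f$, the reports are independent, with $\mu_i$-densities at most $\Lambda$. So $\mathbb E\xi^2\le\Lambda\|\psi\|^2/M$, which gives the first bound.

For a random variable with $|y|\le1$, the inequality $e^y\le1+y+y^2$ gives $\mathbb Ee^{y-\mathbb Ey}\le e^{\mathbb Ey^2}$. Apply this, given $f$, to each $y=\pm2\psi_i(Z_{ai})/M$. We obtain $\mathbb Ee^{\pm2\xi}\le\exp(4\Lambda\|\psi\|^2/M)$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\pm(\xi'-\xi)}$ satisfies the same bound. ∎

*Proof of Theorem 4.1.* We claim that, for the stated $M$ and every finitely supported prior,
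$$\mathbb P(\|\Delta\|\ge2\varepsilon/\kappa)<\gamma/2 .\tag{C.2}$$
Suppose not. Put $u=2\varepsilon\Delta/\|\Delta\|$ when $\|\Delta\|\ge2\varepsilon/\kappa$, and $u=0$ otherwise. Then $u$ is symmetric, and $f_0+u\in\mathcal F$ because $f_0$ is a centre. Also $\|u\|_2\le\omega$. Since $u$ is $\Delta$ multiplied by a number in $[0,1]$, both bounds of Lemma C.2 hold for $u$.

We first bound $\|u\|_Q$. Let $\psi^1,\psi^2,\dots\in\mathbb H$ be the orthonormal left singular vectors of $\mathcal T$, in decreasing order of singular value. By (C.1), every squared singular value after the $k$th is at most $\Lambda^2N/k$. With $k=\lceil\sqrt{MT}\,\rceil$,
$$\mathbb E\|u\|_Q^2\le\sum_{j\le k}\mathbb E\langle\psi^j,\mathcal Tu\rangle^2+\frac{\Lambda^2N\omega^2}k\le\frac{4\Lambda k}M+\frac{\Lambda^2T}k\le9\Lambda^2\sqrt{T/M}.$$
Put $B=36\Lambda^2\gamma^{-1}\sqrt{T/M}$. By Markov's inequality, the event
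$$\mathcal A=\{u\ne0,\ \|u\|_Q^2\le B\}$$
has probability at least $\gamma/4$. On it, $\|u\|=2\varepsilon$.

In the interactive case, $M\ge CT$ with $C$ large gives $B<2\eta^2/\Lambda$. This contradicts Lemma C.1(2).

In the non-interactive case, let $\bar u,\bar u'$ be independent, each with the law of $u$ given $\mathcal A$. This law is symmetric. Every value $v$ of $\bar u'$ satisfies $\|v\|_Q^2\le B$, and $\|\mathcal T_iv\|_\infty\le\Lambda\le M/2$ if $C\ge2\Lambda$. Since $\cosh-1\ge0$, Lemma C.2 with $\psi=\mathcal Tv$ gives
$$\mathbb Ee^{\langle\bar u,v\rangle_Q}-1=\mathbb E\big(\cosh\langle u,v\rangle_Q-1\mid\mathcal A\big)\le\frac4\gamma\big(e^{4\Lambda B/M}-1\big).$$
Here $B/M=36\Lambda^2\gamma^{-1}T^{1/2}M^{-3/2}$. For $M\ge CT^{1/3}$ with $C$ large, the right side is below $4\eta^2$. Averaging over $v$ contradicts Lemma C.1(1). This proves (C.2).

It remains to pass from priors to a uniform guarantee. Choose a finite $\mathcal G\subseteq\mathcal F$ such that each $f\in\mathcal F$ has some $g\in\mathcal G$ with
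$$\|f-g\|\le\varepsilon/\kappa,\qquad nM\|f-g\|_2\le\gamma/2 .$$
As $\hat f$ ranges over randomised $\mathcal G$-valued estimators, the vectors
$$\big(P_g(\|\hat f-g\|\ge2\varepsilon/\kappa)\big)_{g\in\mathcal G}$$
form a convex set. Suppose that it missed the open orthant in which all coordinates are below $\gamma/2$. A separating hyperplane would then give a prior under which every estimator errs with probability at least $\gamma/2$. By (C.2), the posterior draw does not.

So some $\hat f$ has error probability below $\gamma/2$ at every $g\in\mathcal G$. The laws of the reports under $f$ and under its approximation $g$ differ by at most $\gamma/2$ in total variation. The theorem follows. ∎

*Proof of Theorem 3.2.* For large $n$, an adaptive set is $\varepsilon$-narrow at the centre for some $\varepsilon\approx N^{-s/(2s+2)}$. Hence $T\lessapprox N^{1/(s+1)}$. Theorem 4.1 gives $\delta_{nM}(\mathcal F)\lesssim\varepsilon$ with $M\lessapprox N^{\theta/(s+1)}$, where $\theta=1/3$ without interaction and $\theta=1$ with it. Comparing exponents,
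$$\Big(1+\frac\theta{s+1}\Big)\frac r{2r+2}\ge\frac s{2s+2},$$
which is equivalent to $s\le(1+\theta)r$. ∎

### C.3 Proof of Proposition 4.2

Take $f_0=1$ and $\varepsilon=(\log N)^{-p}N^{-2r/(4r+3)}$, with $p$ chosen at the end. The powers hidden in $\approx$ below do not depend on $p$. We start from the packing of Lemma A.1, with parameters $h$ and $R$.

*Reduction to finite dimension.* By the Peter–Weyl theorem, there are probability densities $k$ on the group that concentrate at the identity and whose left translates span finite-dimensional spaces. The map $f\mapsto\int k(\tau)\,\tau f\,d\tau$ is a contraction of $\mathcal F$ into itself, and it moves the finitely many packing points as little as we wish. We may thus assume that the packing lies in a finite-dimensional invariant subspace.

Write the packing as $1+S$. Let $K$ be the closed convex hull of the orbits of $S$, and let $E$ be the span of $K$. Then $1+K\subseteq\mathcal F$. The barycentre of $K$ is an invariant function with integral zero, so it is $0$. Therefore $0$ is an interior point of $K$ in $E$.

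*A centred prior.* Let $\xi$ be standard Gaussian in $E$. By Sudakov's inequality,
$$\mathbb E\max_{u\in S}\langle\xi,u\rangle\ge R\sqrt D,\qquad D=c^2\varepsilon^2h/R^2\approx\varepsilon^{-1/r}.$$
Put $\beta=D/R^2$ and fix $u_0\in S$. Let $u_1(\xi)$ maximise
$$\sqrt\beta\,\langle\xi,u\rangle-\tfrac\beta2\|u-u_0\|_2^2$$
over the convex hull of $S$. The expected maximum is at least $D-\beta R^2/2=D/2$. The maximiser is the metric projection of $u_0+\beta^{-1/2}\xi$ onto that hull, so it is $\beta^{-1/2}$-Lipschitz in $\xi$.

Put $\bar u(\xi)=\int\tau^{-1}u_1(\tau\xi)\,d\tau$. It takes values in $K$, has mean zero, and is $\beta^{-1/2}$-Lipschitz. By invariance, $\mathbb E\langle\xi,\bar u\rangle=\mathbb E\langle\xi,u_1\rangle$. Since $\int\tau^{-1}u_0\,d\tau=0$, Jensen's inequality gives $\mathbb E\|\bar u\|_2^2\le\mathbb E\|u_1-u_0\|_2^2$.

Let $H$ be the operator on $E$ that represents $\langle\cdot,\cdot\rangle_Q$, and put $t=\Lambda^2N\ge\operatorname{tr}H$. The preceding facts, and Poincaré's inequality along the eigenvectors of $H$, give
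$$\mathbb E\Big\{\sqrt\beta\,\langle\xi,\bar u\rangle-\tfrac\beta2\|\bar u\|_2^2\Big\}\ge\frac D2,\qquad\mathbb E\|\bar u\|_Q^2\le\frac t\beta .\tag{C.3}$$

*A channel-adapted prior.* With $\xi'$ an independent copy of $\xi$, put
$$M=\frac{D\beta}{2t},\qquad\Gamma=\beta I+MH,\qquad\zeta=\sqrt\beta\,\xi+\sqrt M\,H^{1/2}\xi'\sim N(0,\Gamma).$$
Consider
$$\Phi(y)=\mathbb E\max_{v\in K}\big\{\langle\zeta+y,v\rangle-\tfrac12\langle v,\Gamma v\rangle\big\},\qquad y\in E .$$
This function is convex and differentiable, and its gradient is the mean of the unique maximiser. It tends to infinity with $\|y\|_2$, because $0$ is interior to $K$. Let $y$ minimise $\Phi$, and let $u$ be the corresponding maximiser. Then $\mathbb Eu=0$. Comparing $u$ with $\bar u$, which is centred and independent of $\xi'$, we obtain from (C.3)
$$\mathbb E\langle\zeta,u\rangle\ge\Phi(y)\ge\frac D2-\frac{Mt}{2\beta}=\frac D4 .\tag{C.4}$$
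Moreover, $\Gamma^{1/2}u$ is the metric projection of $\Gamma^{-1/2}(\zeta+y)$ onto $\Gamma^{1/2}K$. It is thus a $1$-Lipschitz function of a standard Gaussian vector.

*Size of the alternatives.* Put $\sigma^2=\mathbb E\|u\|_2^2$. By Lemma A.2, there is a $j$ with
$$2^j\lessapprox\varepsilon^{-1/r},\qquad w\big((I-P_j)\Theta\big)\le R\sqrt D/8 .$$
Realise $\xi$ as the restriction of $W$ to $E$, and split $u\in K\subseteq\Theta$ into $P_ju$ and $(I-P_j)u$. By (C.4) and the Cauchy–Schwarz inequality,
$$\frac D4\le\sqrt\beta\,\Big\{(A2^j)^{1/2}\sigma+\frac{R\sqrt D}8\Big\}+\sqrt{Mt}\,\sigma .$$
Since $\sqrt\beta\,R\sqrt D=D$ and $Mt\le\beta D$,
$$\sigma\ge\frac{R\sqrt D}{8\{(A2^j)^{1/2}+\sqrt D\}}\gtrapprox\varepsilon .$$
As $\Gamma\succeq\beta I$, Poincaré's inequality gives $\operatorname{Var}\|u\|_2\le R^2/D=o(\sigma^2)$. Hence $\mathbb P(\|u\|_2\le\sigma/2)\to0$.

*Second moment.* By concentration and $\mathbb Eu=0$, we have $\mathbb Ee^{\langle v,u\rangle}\le\mathbb Ee^{\langle v,G\rangle}$ for all $v\in E$, where $G\sim N(0,\Gamma^{-1})$. Let $\lambda_i$ be the eigenvalues of $H$, and put $b_i=\lambda_i/(\beta+M\lambda_i)$. Since $(\beta+M\lambda_i)^2\ge4\beta M\lambda_i$,
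$$\sum_ib_i^2\le\frac t{4\beta M}=\frac{(tR^2)^2}{2D^3}\lessapprox\big(N\varepsilon^{2+3/(2r)}\big)^2=(\log N)^{-p(4+3/r)} .$$
For large $p$, the sum tends to zero. Replacing $u$, and then its independent copy $u'$, by independent copies of $G$ gives
$$\mathbb Ee^{\langle u,Hu'\rangle}\le\mathbb Ee^{\langle G,HG'\rangle}=\prod_i(1-b_i^2)^{-1/2}\to1 .$$
By Lemma C.1(1), $\varepsilon_n>\sigma/2$ for all large $n$. ∎

Since $s/(2s+2)>2r/(4r+3)$ exactly when $s>4r/3$, this proves the second statement of Theorem 3.1.

### C.4 The estimation rate

To complete Theorem 3.1, we show that no protocol estimates faster than $N^{-r/(2r+2)}$, up to logarithms. As in Yang and Barron (1999), we compare all the laws in a packing with one predictive law.

Take the packing of Lemma A.1 and any interactive protocol. Given the past, let $q_i(z\mid x)\in[e^{-\alpha},e^\alpha]$ be the density of the $i$th channel with respect to its output law under a fixed density. On the convex hull of the packing, define
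$$L_i(g)=-\log\{1+\langle q_i(Z_i\mid\cdot)-1,\,g\rangle\}.$$
These functions are convex, and their gradients have norm at most $\Lambda^2\alpha$. The hull has diameter at most $R$. Projected online gradient descent (Zinkevich, 2003), with step $R/(\Lambda^2\alpha\sqrt n)$, therefore yields densities $g_i$, each depending only on the past, with
$$\sum_i\{L_i(g_i)-L_i(f)\}\le\Lambda^2R\sqrt N$$
for every $f$ in the packing and every sequence of reports.

Let $\bar P$ be the law under which $Z_i$ is generated from an observation with density $g_i$. The display says that $dP_f/d\bar P\le\exp(\Lambda^2R\sqrt N)$.

Suppose that an estimator has accuracy $\varepsilon/2$ with probability at least $1/2$ over $\mathcal F$. The $e^h$ events $\{\|\hat f-f\|_2\le\varepsilon/2\}$ are disjoint, so
$$e^h/2\le\exp(\Lambda^2R\sqrt N).$$
Since $h\approx\varepsilon^{-1/r}$ and $R\approx\varepsilon$, this fails for $\varepsilon=(\log N)^{-p}N^{-r/(2r+2)}$ when $p$ and $N$ are large. The matching upper bound is in Theorem 5.1. ∎

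## D Proof of Proposition 6.1

*The Fourier model.* This is a closed, convex, translation-invariant set of densities. The frequencies above $D$ contribute a Gaussian width of order at most
$$\mathbb E\sup_{k>D}k^{1/2-r}(|\xi_k|+|\xi'_k|)\lesssim D^{1/2-r}\sqrt{\log(eD)},$$
where the $\xi_k,\xi_k'$ are independent standard Gaussians. Sudakov's inequality for these frequencies, and a volume bound for the others, give
$$\log\mathcal N(\varepsilon)\lesssim D\log(1/\varepsilon)+\varepsilon^{-2}D^{1-2r}\log(eD).$$
This is $\lessapprox\varepsilon^{-1/r}$ for $D=\lceil\varepsilon^{-1/r}\rceil$. Conversely, for every $D$, the model contains the ball of radius $D^{-r}/\sqrt2$ around $1$ in the span of the first $D$ cosines. So the entropy exponent is $r$.

Fix any protocol. By (C.1), there is a $k\le D$ such that $u=D^{1/2-r}\cos(2\pi k\,\cdot)$ satisfies $\|u\|_Q^2\le\Lambda^2ND^{-2r}$. The density $1+u$ belongs to the model. Take $D=\lceil CN^{1/(2r)}\rceil$ with $C$ large. By Lemma C.1(2), an honest set can be $\varepsilon$-narrow at $1$ only if
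$$\varepsilon\ge\|u\|_2\asymp N^{-(2r-1)/(4r)} .$$
This is the estimation rate of regularity $2r-1$.

*The localised model.* The uniform density is a centre with $\kappa=1/2$, and
$$\|u_j\|_2=2^{-jr/2},\qquad\|u_j\|_1=2^{-j(r+1)/2}.$$
Let $J$ be the least positive integer with $2^{J(r+1)}\ge CN$, for large $C$. By (C.1) and Lemma C.1(2), an honest set can be $\varepsilon$-narrow at $1$ only if
$$\varepsilon\ge\|u_J\|_2\asymp N^{-r/(2r+2)} .$$
A ball around a uniformly accurate estimator is an honest set, so this also bounds $\delta_n(\mathcal F)$ from below.

For the upper bound, divide the sample into $J$ groups. Group $j$ releases $u_j(X_i)/\|u_j\|_2$, which is bounded by $2^{j/2}$, plus Laplace noise of scale $2^{1+j/2}/\alpha$. The resulting projection estimator has squared risk of order at most
$$J2^J/N+2^{-Jr}\lessapprox N^{-r/(r+1)} .$$
The private regularity is therefore $r$, and adaptation to any $s>r$ is impossible. ∎
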